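\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{The State Complexity of Fast Population Protocols\\ under Smoothed Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study population protocols under the smoothed scheduler of Schwartzman and Sudo. Each interaction among the $n$ agents is uniformly random with probability $p\in(0,1)$, and is otherwise chosen by an adaptive adversary. We determine how many states fast computation requires in this model.

We prove that a protocol with $s$ states needs at least
$\frac{1-p}{p}\cdot n^2/(2^s\log n)^{C}$
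steps to elect a leader, or to compute exact majority or parity. Here $C$ is an absolute constant, and we assume $(1-p)n\ge(2^s\log n)^C$. The bound applies to protocols that merely converge with probability $2/3$. For majority and parity it holds even with an initial leader. Thus, for every fixed $p<1$, protocols with $o(\log n)$ states need $n^{2-o(1)}$ steps. For $p=1$, constant-state protocols with $n\polylog n$ steps are known.

Conversely, given rough knowledge of $n$ and $p$ and one fair coin per interaction, $O(\log(n/p))$ states suffice to elect a leader, and to compute any Presburger predicate, in $p^{-2}n\polylog(n/p)$ steps with high probability. For fixed $p$ and bounded error this gives a complete classification. Convergence in $n\polylog n$ steps takes $\Theta(\log n)$ states for leader election and for every Presburger predicate, except those that only count up to a constant, which take $O(1)$ states.
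\end{abstract}

\section{Introduction}

A population protocol \cite{AAD06} is run by $n$ anonymous agents, each of which is a machine with few states. In every step a scheduler selects two agents, and they update their states. The central problems are electing a unique leader and computing a predicate of the inputs, such as majority. The costs are the number of steps and the number of states per agent.

Under the \emph{uniformly random} scheduler both costs can be very small. Given a leader, a constant number of states suffices to compute any Presburger predicate in $n\polylog n$ steps with high probability \cite{AAE08}. A leader can be elected this fast, without error, using $O(\log\log n)$ states \cite{GS18,BGK20}. Kosowski and Uzna\'nski \cite{KU18} give constant-state protocols for all of these problems that need no leader and converge in $n\polylog n$ steps with a small error probability.

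\paragraph{Smoothed analysis.}
Schwartzman and Sudo \cite{SS21} asked whether fast protocols depend on the scheduler being perfectly random. In their \emph{smoothed} model, a step is uniformly random with probability $p$ and is otherwise chosen by an adaptive adversary. They observed that the standard phase clocks break in this model, and designed one that does not. With it they elect a leader in $O(p^{-2}n\log^3n)$ steps using $O(\log^2n\cdot\log(n/p))$ states.

Their protocol is still fast, but it has exponentially more states than are needed for $p=1$. This leaves their question open for the smallest agents, including the finite-state agents for which population protocols were introduced. A better clock, or a method without clocks, might make these agents robust as well. We show that no such method exists.

\paragraph{Our results.}
Our main result is a time--space trade-off (Theorem~\ref{thm:lower}). Consider a protocol with $s$ states, let $\lambda=2^{12s}\lceil\log n\rceil$, and assume $(1-p)n\ge\lambda^{200}$. Then the protocol cannot solve leader election, exact majority or parity with probability $2/3$ within
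\[
 t^*=\frac{1-p}{p}\cdot\frac{n^2}{\lambda^{200}}
\]
steps. We have not optimized the exponents. The protocol may err, need not reach a stable configuration, and may know $n$ and $p$ exactly. For majority and parity it may also start with a leader.

For constant $s$ and $p\le1/2$, the bound for leader election is tight up to polylogarithmic factors: the two-state protocol in which leaders eliminate each other takes $O(n^2/p)$ expected steps. The bound also needs very little adversarial power. For any fixed $\varepsilon>0$, an $n^{-1+\varepsilon}$ fraction of adversarial steps prevents every protocol with $o(\log n)$ states from solving these problems in $n\polylog n$ steps.

We then match the bound on the number of states. As in \cite{SS21}, we assume rough knowledge of $n$ and $p$ and one fair coin per interaction. With $O(\log(n/p))$ states we obtain leader election that is correct with probability $1$ (Theorem~\ref{thm:leader}), and protocols for all Presburger predicates that are correct with high probability (Theorem~\ref{thm:pred}). Both take $p^{-2}n\polylog(n/p)$ steps with high probability. Our leader election uses fewer states than that of \cite{SS21}, at the price of more logarithmic factors in the time.

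For fixed $p\in(0,1)$, the number of states needed to converge in $n\polylog n$ steps with probability $2/3$ is therefore as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & uniform \cite{KU18} & smoothed\\
\hline
Leader election & $O(1)$ & $\Theta(\log n)$\\
Predicates that only count up to a constant & $O(1)$ & $O(1)$\\
All other Presburger predicates & $O(1)$ & $\Theta(\log n)$\\
\hline
\end{tabular}
\end{center}
With the time scaled by $p^{-2}$, the last column holds whenever $\min\{p,1-p\}\ge n^{-1+\varepsilon}$ (Theorem~\ref{thm:threshold}).

\subsection{Related Work}

The closest work is \cite{SS21}, which introduced the model and proved upper bounds. Our phase clock uses its idea of waiting for a long run of heads.

The known lower bounds of this kind for the uniform scheduler concern \emph{stabilization}, where no continuation of the execution may change an output. Constant-state leader election needs $\Omega(n^2)$ expected steps to stabilize \cite{DS18}, as do leaderless protocols for many predicates \cite{BDS17}. For monotone protocol families, fast stabilization needs $\Omega(\log\log n)$ states for leader election \cite{AAE17}, and $\Omega(\log n)$ states for majority under a further output-dominance assumption \cite{AAG18}. These bounds carry over to the smoothed model, because the adversary can behave uniformly. Our bound is exponentially larger for leader election. It also applies to convergence with bounded error, where these results say nothing.

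Chen et al.\ \cite{CCDS17} show that a network stably computing anything beyond a detection predicate can reach a configuration from which it is slow. Condon, Emek and Harlev \cite{CEH23} build on this to bound running times under a weakly fair adversary. These results concern always-correct protocols with a fixed set of states. Our adversary cannot choose the coins or suppress the random steps, and it must succeed with good probability. Aspnes \cite{Asp25} shows that finite-state phase clocks stop or fail after polynomially many expected steps, which still leaves time for a fast computation.

Other notions of robustness behave differently. Soloveichik \cite{Sol09} argues that the construction of \cite{AAE08} tolerates constant-factor perturbations of the reaction rates. Busch, Garncarek and Kowalski \cite{BGK25} study phase clocks with faulty agents.

Our proofs borrow several ideas. Lemma~\ref{lem:drain}, and its use to cancel counts one state at a time, are modeled on the transition ordering arguments of \cite{CCDS17,DS18}. The set-up stage of our adversary plays the role of Doty's density lemma \cite{Dot14}. The upper bounds use the division of agents into roles \cite{AAG18,SOI20}, the level-based election of \cite{AAG18,SOI20}, the register machine of \cite{AAE08}, and discrete load balancing \cite{BFKK19}.

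\section{Preliminaries}

\subsection{Population Protocols}

A protocol has a set $Q$ of $s\ge2$ states, a transition function $T:Q\times Q\times\{0,1\}\to Q\times Q$, a map from input symbols to initial states, and a map from states to outputs. In each step an ordered pair of distinct agents, the \emph{initiator} and the \emph{responder}, applies $T$ with a fresh fair coin.

We identify a configuration with its count vector $c\in\N^Q$. A state $q$ is \emph{present} if $c(q)>0$. A \emph{reaction} is a pair $e=(q,q')\in Q\times Q$ together with a coin value $b$. Its \emph{reactants} are $q,q'$, and its \emph{products} are the two components of $T(q,q',b)$. We write $r_{e,b}\in\mathbb Z^Q$ for the change that it makes to $c$, and $r_e=(r_{e,0}+r_{e,1})/2$. Note that $\|r_{e,b}\|_1\le4$ and $\|r_{e,b}\|_\infty\le2$.

Logarithms are to base $2$. ``With high probability'' means with probability $1-O(n^{-\alpha})$ for a constant $\alpha$ of our choice. Throughout, $n$ is sufficiently large.

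\subsection{Schedulers}

Fix $p\in(0,1)$. Before each step an \emph{adversary}, who sees the whole past but no future coins, names an ordered pair of agents. With probability $1-p$ this pair interacts, and with probability $p$ a uniformly random pair does. We allow randomized adversaries. This adds no power, since their random choices can be fixed.

A protocol may depend on $p$ and on a number $N$, and it must work for all population sizes $n\in[N/2,N]$. For our upper bounds it is enough to know a lower bound on $p$ that is within a constant factor of $p$.

It is convenient to describe adversaries in continuous time.

\begin{lemma}\label{lem:time}
Consider $m\in\{n-1,n\}$ agents. Suppose that every ordered pair of agents has \emph{natural} interactions at rate $1/n$. Suppose that a controller adds further interactions, at rates that may depend on the past and that sum to at most $(1-p)n/(2p)$. Every interaction uses a fresh fair coin. Then the sequence of interactions and coins has the law of an execution under the smoothed scheduler with some adversary.
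\end{lemma}
\begin{proof}
The total natural rate is $\nu=m(m-1)/n\ge n/2$, so the total rate is at most $\nu/p$. Condition on the interactions and coins so far, and let $\omega$ be the expected time until the next interaction. Then $\omega\ge p/\nu$. Each ordered pair of agents is the next to interact with probability at least $\omega/n\ge p/(m(m-1))$. So the law of the next pair is $p$ times the uniform law plus $1-p$ times some other law. The adversary samples from the latter.
\end{proof}

\subsection{Leader election and predicates}

In \emph{leader election} all agents start in the same state. A configuration is correct if exactly one agent outputs ``leader''.

For a \emph{predicate} $\varphi:\N^d\to\{0,1\}$, the input $x$ lists the number of agents holding each of $d$ symbols. A configuration is correct if all agents output $\varphi(x)$. \emph{Majority} is $[x_1>x_2]$ and \emph{parity} is $[x_1\text{ is odd}]$, both with $d=2$. The \emph{Presburger} predicates are the Boolean combinations of linear inequalities and linear congruences. These are exactly the predicates that constant-state protocols compute stably \cite{AAER07}. We call $\varphi$ a \emph{counting predicate} if, for some $k$, it depends only on the values $\min\{x_i,k\}$.

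An execution has \emph{converged} by step $t$ if all configurations from step $t$ on are correct. It has \emph{stabilized} if all configurations reachable from the current one are correct. A protocol \emph{solves} a problem within $t$ steps with probability $\rho$ if, for every input and every adversary, it has converged by step $t$ with probability at least $\rho$.

\subsection{One-way Epidemic and load balancing}

In a \emph{one-way epidemic} \cite{AAE08}, an initiator becomes infected when its responder is infected. In \emph{load balancing}, every agent holds an integer load. When two agents whose loads differ by at least $2$ interact, one unit moves from the larger load to the smaller. Let $\ell=\lceil\log(n/p)\rceil$.

\begin{lemma}\label{lem:span}
For all constants $\gamma,B$ there is $D=\Theta(p^{-1}n\ell)$ with the following property. Start at any step, and let $V'$ be a set of at least $n/5$ agents determined by that step. Each of the following happens within $D$ steps with probability at least $1-2^{-\gamma\ell}$.
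\begin{enumerate}
\item[(a)] Every agent initiates at least $2\ell$ interactions with members of $V'$.
\item[(b)] An epidemic inside $V'$ with at least one infected agent reaches all of $V'$.
\item[(c)] Load balancing among all agents, with loads in $[-B,B]$, brings all loads within $2$ of each other.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), a given agent does so in each step with conditional probability at least $p/(10n)$. Apply a Chernoff bound and a union bound.

For (b), let $k$ agents be infected and let $n'=|V'|$. A step infects another agent with probability at least $pk(n'-k)/n^2$. Hence the expectation of $(n'-k)/k$ shrinks by a factor $1-p/(10n)$ per step. This quantity starts below $n$, and it is at least $1/n$ unless it is zero.

For (c), suppose that the largest and smallest loads differ by at least $3$. No step creates a load that equals either of them or lies outside their range. At least $n/2$ agents differ by at least $2$ from the same one of these two values. So the product of their multiplicities shrinks in expectation by a factor $1-p/n$ per step. It reaches zero within $O(p^{-1}n\ell)$ steps with the required probability. This has to happen at most $2B$ times.
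\end{proof}

\subsection{Martingale bounds}

We use two standard facts. By Azuma's inequality, a martingale with increments bounded by $a$ deviates from its initial value by at least $y$ after $k$ steps with probability at most $2\exp(-y^2/(2ka^2))$. By the maximal inequality, a nonnegative supermartingale that starts at $y$ ever reaches $z$ with probability at most $y/z$.

\section{Lower bound for the smoothed scheduler}\label{sec:lower}

Throughout this section we fix a protocol with $s$ states, set $\lambda=2^{12s}\lceil\log n\rceil$, and assume that
\begin{equation}\label{eq:assume}
(1-p)n\ge\lambda^{200}.
\end{equation}
All of our thresholds are powers of $\lambda$. We use freely that $\lambda\ge2^{24}$, and that one factor of $\lambda$ absorbs expressions such as $100s^28^s$.

\subsection{Why existing arguments fail}

A lower bound for stabilization only has to exhibit one bad execution, however unlikely it is. We need bad executions that are likely. Our plan is to run the protocol on two inputs that differ in one agent, and to keep the two count vectors at distance at most $\lambda$.

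Suppose that the difference lies on states with large counts. Then a small adversarial budget is enough to make both executions perform exactly the same reactions, and the difference does not change. When one of these states is about to disappear, the difference must move to other states, and it may triple. A protocol with a clock empties and refills its states again and again, and in this way amplifies a difference of one agent to the whole population.

Our adversary prevents this repetition. It keeps every state populated for as long as it can. When it cannot, linear programming duality shows that some set of states will stay small. As a result the difference leaves each state at most once, and it grows by a factor of at most $3^s$ in total.

There are two difficulties. The adversary does not control the coins. Also, refilling a state may require an agent that has very few copies, such as a leader, and using that agent may destroy it. The next subsection deals with both.

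\subsection{Steering a small population}

In this subsection the adversary alone chooses the interactions, and the coins remain fair.

Fix a set $A$ of present states, called \emph{live}. All other states are \emph{dead}. Write $q\to q'$ if $q'$ is a product of some reaction between $q$ and a live state, in either order. Let $\Lambda$ be the smallest set that contains all present states and is closed under $\to$. A pair of states is \emph{allowed} if one of them is in $A$ and the other is in $\Lambda$. Allowed interactions cannot enlarge $\Lambda$, and neither can shrinking $A$.

A \emph{flux} $F$ assigns a nonnegative integer $F_e$ to each allowed pair $e$. Its mean effect is $\net(F)=\sum_eF_er_e$. A \emph{potential} is a vector $w\in\N^Q$ with $\langle w,r_e\rangle\le0$ for every allowed pair $e$. Under allowed interactions, $\langle w,c\rangle$ is then a nonnegative supermartingale. Moreover, if both states of an allowed pair have weight zero under $w$, then so do all of its products.

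\begin{lemma}\label{lem:farkas}
Let $Y\subseteq Z\subseteq\Lambda$. At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a flux $F$ with $\|F\|_1\le\lambda$, $\net(F)\ge0$ on $Z$, and $\net(F)\ge1$ on $Y$.
\item[(b)] There is a potential $w$ with $\|w\|_1\le\lambda$, $\supp w\subseteq Z$, and $\supp w\cap Y\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ be the integer matrix whose columns are the vectors $2r_e$ restricted to $Z$. Each column has $\ell_1$-norm at most $8$. A determinant is bounded in absolute value by the product of the $\ell_1$-norms of its columns, and likewise of its rows.

Suppose that $F\ge0$, $MF\ge2\cdot\mathbf 1_Y$ is feasible over the reals. Take a basic solution, which has at most $s$ nonzero entries. By Cramer's rule, some positive integer multiple of it is integral with entries at most $2s8^{s-1}$. This gives (a).

Otherwise, by Farkas' lemma, the set $\{w\ge0: w^{\top}M\le0,\ \sum_{q\in Y}w_q=1\}$ is nonempty. A vertex of this set is determined by the last equation and $|Z|-1$ homogeneous ones. By Cramer's rule, some positive multiple of the vertex is integral with entries at most $8^{s-1}$. This gives (b).
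\end{proof}

The next lemma shows that a flux can be carried out even if some of its reactants are nearly absent. The only obstacle is that $\Lambda$ may shrink, which can happen only a few times. Let $L=\lambda^{26}$.

\begin{lemma}\label{lem:batch}
Let $U\subseteq\Lambda\setminus A$, and suppose that every state of $\Lambda\setminus U$ has count at least $3L$. Let $F$ be a flux with $\|F\|_1\le\lambda$ and $\net(F)\ge0$ on $U$. There is a procedure, called a \emph{batch}, that uses at most $L$ allowed interactions and, except with probability $n^{-8}$, has one of two outcomes:
\begin{itemize}
\item it \emph{aborts} because $\Lambda$ has become smaller, or
\item it changes the configuration by $\lambda^{24}\net(F)+\xi$, where $\|\xi\|_\infty\le3\lambda^{21}$.
\end{itemize}
\end{lemma}
\begin{proof}
We abort as soon as $\Lambda$ shrinks. Agents in states of $\Lambda\setminus U$ are available throughout, because we use at most $L$ interactions.

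\emph{Fetching.} To obtain an agent in a state $q\in U$, take a shortest $\to$-path from a present state to $q$, and try to follow it with live partners. If a coin is wrong, start again from the new configuration. An attempt uses at most $s$ interactions and succeeds with probability at least $2^{-s}$. So a fetch needs more than $\lambda$ interactions with probability at most $n^{-10}$.

\emph{A forest of jobs.} Let $G=\lambda^5$. A \emph{job} is a pair $e$ with $F_e\ge1$, together with a generation in $\{1,\dots,G\}$. Since $e$ is allowed, it has at most one reactant in $U$. For $q\in U$ put
\[
g_q=\net(F)_q+\sum_{e\text{ has reactant }q}F_e .
\]
This is the expected number of products in state $q$ when each pair $e$ is performed $F_e$ times.

We define a random forest. For each $e$ with a reactant in $U$, it has $F_e$ roots of generation $1$. For each other $e$, it has $F_e$ roots of every generation. To execute a job, perform its interaction. If its generation is $i<G$, then each product in a state $q\in U$ independently receives at most one child job, of generation $i+1$. A given pair $e'$ with reactant $q$ is chosen for this child with probability $F_{e'}/g_q$. These probabilities sum to at most $1$, because $\net(F)_q\ge0$.

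By induction on the generation, every generation contains on average exactly $F_e$ jobs with pair $e$. So the expected effect of the forest is $G\net(F)$, and its expected size is at most $\mu=G\lambda=\lambda^6$. Subtrees rooted in the same generation are disjoint, and $F_e\ge1$ for every job. Hence the subtree of any single job also has expected size at most $\mu$.

\emph{Execution.} Execute $J=\lambda^{19}$ independent forests, one tree at a time. Before a root with a reactant in $U$, fetch that reactant. A child uses the product to which it was assigned. Fetches occur only between trees, so they never disturb an agent that is waiting for its job. There are at most $J\lambda$ fetches. Except with probability $\lambda^{20}n^{-10}$, they use at most $\lambda^{21}$ interactions in total, and so change each count by at most $2\lambda^{21}$.

\emph{Concentration.} Consider the total number of jobs, or their total effect on one coordinate. Each is a sum over jobs of terms in $[-2,2]$. Reveal the jobs in the order of execution. Executing a job replaces one pending subtree by at most two, so the Doob martingale of the sum has increments at most $2+6\mu\le8\mu$. After $2J\mu$ jobs, it has moved by $J$ or more with probability at most
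\[
2\exp\bigl(-J/(256\mu^3)\bigr)=2\exp(-\lambda/256).
\]
Suppose that this happens for none of the $s+1$ sums. Then there are at most $2J\mu$ jobs, since otherwise the first martingale would have moved by more than $J\mu$. Hence the effect of the jobs is within $J$ of $JG\net(F)=\lambda^{24}\net(F)$ in every coordinate. The total error is at most $J+2\lambda^{21}\le3\lambda^{21}$, and the total length is at most $2\lambda^{25}+\lambda^{21}\le L$.
\end{proof}

Some dead states can be neither refilled nor emptied, because they hold conserved tokens. An \emph{orbit} is a nonempty set $O\subseteq\Lambda\setminus A$, strongly connected under $\to$, such that every reaction between a state of $O$ and a live state has one product in $O$ and one in $A$. Allowed interactions never decrease the number of agents in an orbit. We show that orbits are the only obstacle to emptying dead states.

\begin{lemma}\label{lem:drain}
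Suppose that some potential $W$ is zero on $A$ and positive on $\Lambda\setminus A$. Let $X\subseteq\Lambda\setminus A$ contain no orbit. Then $X$ can be ordered as $d_1,\dots,d_k$ so that each $d_i$ has a reaction $\alpha_i$ with a live state whose products lie outside $\{d_i,\dots,d_k\}$.
\end{lemma}
\begin{proof}
It suffices to find $d_1$ when $X\ne\emptyset$, and then to recurse on $X\setminus\{d_1\}$. So suppose that every reaction between a state of $X$ and a live state has a product in $X$. Let $X_0$ be the set of states of minimum weight in $X$.

Take $q\in X_0$ and a live partner. For either coin value, the products have total weight at least $W(q)$. The average over the coin is at most $W(q)$. So for either coin value, one product is in $X_0$, and the other has weight zero and is therefore live. Now a strongly connected component of $(X_0,\to)$ with no edge to the rest of $X_0$ is an orbit, a contradiction.
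\end{proof}

\subsection{Our adversary}

Consider two initial configurations, each with $n-1$ or $n$ agents, at $\ell_1$-distance at most $2$. Let $I$ be the set of states with count at least $\lambda^{67}$ in the first one. We assume that the two configurations agree outside $I$.

We construct the two executions together, in the setting of Lemma~\ref{lem:time}. We write $c$ and $c+u$ for their current configurations. Counts refer to $c$ unless stated otherwise. Put
\[
\beta=\frac{(1-p)n}{4p},\qquad \tau=\frac{(1-p)n}{\lambda^{199}},\qquad h_0=\lambda^{27},\qquad H_0=\lambda^{63}.
\]
The controller has a Poisson clock of rate $\beta$, whose points we call \emph{ticks}.

The construction begins with a \emph{set-up}, and then alternates between \emph{quiet periods} and \emph{repairs}. It stops at the first time, not before $\tau$, that lies in a quiet period. It also stops at any of the events declared below to be a \emph{failure}. After it stops, only natural interactions occur.

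\paragraph{Invariants.}
The controller maintains the live set $A$, a set $P\supseteq A$ of \emph{protected} states, a vector $W$, and two \emph{levels} $h\in[h_0/2,h_0]$ and $H\in[H_0/2,H_0]$. In quiet periods the following hold.
\begin{enumerate}
\item[(I1)] $W$ is a potential that is zero on $A$ and positive on $\Lambda\setminus A$.
\item[(I2)] $P$ is closed under $\to$.
\item[(I3)] Every state of $A$ has count at least $H$, and every state of $P\setminus A$ has count at least $h$.
\item[(I4)] $\supp u\subseteq P$ and $\|u\|_1\le2\cdot3^j\le\lambda$, where $j$ is the number of states removed from $P$ so far.
\end{enumerate}
By (I1), an interaction between two live agents leaves both of them live. It is a failure if, after the set-up, the number of dead agents in $c$ exceeds $\lambda^{71}$. In particular, the most populous state is always live.

\paragraph{Quiet periods.}
Each pair of states has a natural rate in each of the two executions. We let it occur in both at the larger of these rates, at the same times and with the same coins. By (I3) and (I4), the same pairs are possible in both. An agent has natural interactions at rate at most $2$. So this requires extra interactions at total rate at most $2\|u\|_1\le\beta$. It is a failure if two dead agents are selected.

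The ticks of a quiet period only use up steps. At the start of the period, and after each interaction that is not a tick, choose two agents in the most populous state. At every tick let these two agents interact, identically in both executions. They remain live. They lower the count of the most populous state by at most $2$, and they take no other count below its value at the time of their choice. So ticks never violate (I3).

The vector $u$ is constant during a quiet period. The period ends, and a repair begins, when an interaction violates (I3). At that moment no count is more than $2$ below its level.

\paragraph{The bench.}
The set-up and each repair work on a small set of agents, the \emph{bench}, chosen at their start. For the set-up, the bench has $\min\{c(q),\lambda^{67}\}$ agents of each state $q$. For a repair, it has all dead agents and $\min\{c(q),2H_0\}$ agents of each live state $q$. The bench of the second execution has the same count vector plus $u$.

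The agents off the two benches then have equal count vectors, and we couple their natural interactions identically. It is a failure if a natural interaction touches either bench. The benches therefore change only at ticks, where the controller chooses the interactions. Unless stated otherwise, the second execution performs the same pair of states with the same coin. During the set-up and the repairs, counts and $\Lambda$ refer to the first bench. It is a failure if any procedure exceeds its stated length or misses its stated outcome.

\paragraph{Set-up.}
Start with $A=I$. Repeat the following as long as Lemma~\ref{lem:farkas}(a) holds with $Z=\Lambda\setminus I$ and $Y=\{q\}$ for some $q\in\Lambda\setminus A$. Run batches of that flux, with $U=\Lambda\setminus A$, until a batch aborts or $q$ has count at least $2H_0$. In the latter case add $q$ to $A$.

At the end, Lemma~\ref{lem:farkas}(b) gives a potential for each $q\in\Lambda\setminus A$. Let $W$ be their sum, and remove $\supp W$ from $A$. Set $P=A$, $h=h_0$ and $H=H_0$.

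\paragraph{Repairs.}
Let $Z$ consist of the live states with count below $2H_0$ and the states of $\Lambda\setminus A$ with count below $2h_0$. Let $Y$ consist of the states of $Z\cap P$ that lie in no orbit. Apply Lemma~\ref{lem:farkas}. There are three cases.

\medskip\noindent\emph{Refill: there is a flux $F$.}
Run one batch with $U=Z\setminus A$. If it aborts, the repair ends. Otherwise, as long as some state in an orbit $O\subseteq P$ has count below $h$, pick a state of $O$ with count above $h$. Walk one token from the second state to the first, using live partners and always continuing with the product that lies in $O$. Each walk is allowed $\lambda$ interactions.

\medskip\noindent\emph{Retire: there is a potential $w$, and $\supp w$ meets $A$.}
Replace $A$ by $A\setminus\supp w$ and $W$ by $W+w$. This takes no interactions.

\medskip\noindent\emph{Eliminate: there is a potential $w$, and $\supp w$ misses $A$.}
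Let $X$ be the set of states of $P\cap\supp w$ that lie in no orbit. It is nonempty. Take $d_1,\dots,d_k$ and $\alpha_1,\dots,\alpha_k$ from Lemma~\ref{lem:drain}.

First we move the difference out of $X$. For $i=k,\dots,1$, let $z=u(d_i)$ and $\alpha_i=(e,b)$. If $z\neq 0$, one execution alone performs $e$ at $|z|$ ticks. This is the second execution if $z>0$, and the first if $z<0$. Then both perform $e$ at every tick, with \emph{independent} coins, until they have seen the coin value $1-b$ equally often in the treatment of $d_i$. This is allowed $\lambda^4$ ticks.

Next we empty $X$. Pick an agent in some state $d_i$ and perform the pair of $\alpha_i$. If the coin is that of $\alpha_i$ and some product lies in $X$, continue with that product. Otherwise this \emph{attempt} ends and another begins. We stop when $X$ is empty, and allow $\lambda^{62}$ interactions. Finally we replace $P$ by $P\setminus X$.

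\medskip
A repair is \emph{exceptional} if it aborts, retires or eliminates. After an exceptional repair we lower $h$ by $5L$ and $H$ by $5\lambda^{62}$.

In each execution the controller adds interactions at total rate at most $2\beta$, and every coin is fair. By Lemma~\ref{lem:time}, each of the two is an execution under the smoothed scheduler.

\subsection{Analysis}

\paragraph{Maintaining the invariants.}
We first show that the construction works as long as there is no failure.

\begin{lemma}\label{lem:setup}
If there is no failure, the set-up uses at most $\lambda^{66}$ ticks, establishes (I1)--(I4), and ends with $\langle W,c\rangle\le\lambda^{69}$.
\end{lemma}
\begin{proof}
The set $A$ grows at most $s$ times, and $\Lambda$ shrinks at most $s$ times for each value of $A$. So there are at most $2s^2$ iterations. A completed batch adds at least $\lambda^{24}-3\lambda^{21}$ agents in state $q$, so an iteration has at most $3\lambda^{39}$ batches. The total length is at most $6s^2\lambda^{39}L\le\lambda^{66}$. In particular, the states of $I$ keep count at least $H_0$.

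A state of $A\setminus I$ loses at most $3\lambda^{39}\cdot3\lambda^{21}+2L\le10\lambda^{60}$ agents per iteration. It entered $A$ with count at least $2H_0$, so it also keeps count at least $H_0$. Thus Lemma~\ref{lem:batch} always applies, and the second execution can always follow the first.

The final $W$ is zero on $I$ and positive on every state of $\Lambda$ that was not live. Removing its support from $A$ gives (I1), with $I\subseteq A$. So live pairs have live products, which gives (I2). The agents off the bench started in $I$ and interacted only with each other, so they are all live. Hence the invariants hold for the whole population. Finally,
$\langle W,c\rangle\le s\lambda(\lambda^{67}+2\lambda^{66})\le\lambda^{69}$.
\end{proof}

\begin{lemma}\label{lem:repair}
If there is no failure, every repair uses at most $2\lambda^{62}$ ticks and restores (I1)--(I4). There are at most $3s$ exceptional repairs.
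\end{lemma}
\begin{proof}
After the set-up, all interactions are allowed, and none of $\Lambda$, $A$, $P$ ever grows. Each exceptional repair shrinks one of them. So there are at most $3s$ such repairs, and the levels stay in their ranges.

The agents off the bench are live and remain so. They do not affect $\Lambda$, and they can only add to the counts on the bench. Thus it suffices to consider the bench.

\emph{Refill.} Lemma~\ref{lem:batch} applies, by the definition of $Z$ and because live counts are at least $H-2$. An aborted batch lowers each count by at most $2L$, which the lowering of the levels covers.

Suppose that the batch completes. Each state of $Y$ gains at least $\lambda^{24}-3\lambda^{21}$ agents, and each state of $Z$ loses at most $3\lambda^{21}$. An orbit that meets $P$ lies in $P$, by (I2). Such an orbit $O$ had at least $h|O|$ agents just before (I3) was violated, and it still does. So a state with count above $h$ exists whenever it is needed. There are at most $s(3\lambda^{21}+2)\le\lambda^{22}$ walks, with at most $\lambda^{23}$ interactions in total.

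A completed walk changes no dead count except at its two ends. So the states in orbits end with count at least $h$. Each state of $Y$ has a net gain of at least $\lambda^{24}-3\lambda^{21}-\lambda^{23}\ge2$. The states of $P\setminus Z$ started at twice their level or more, and lose at most $4L$. This restores (I3), and the other invariants are unaffected. Throughout, protected counts stay above $h_0/2-2-4L>\lambda+2$, so the second execution can follow the first.

\emph{Retire.} The set of allowed pairs shrinks, so $W+w$ is a potential. It satisfies (I1) for the new $A$. The relation $\to$ shrinks, so (I2) persists. The retired states have count at least $H-2\ge h$, and lowering the levels restores (I3).

\emph{Eliminate.} When the treatment of $d_i$ ends, both executions have performed the reaction $(e,1-b)$ equally often. The one that went first has performed $\alpha_i$ exactly $|z|$ more times. So $u$ has become $u+z\,r_{e,b}$. This makes $u(d_i)$ zero and leaves $u(d_j)$ zero for $j>i$. It keeps $\supp u$ inside $P$, by (I2), and it multiplies $\|u\|_1$ by at most $3$. Hence (I4) holds for $P\setminus X$.

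This first part uses at most $s(\lambda+\lambda^4)\le L$ ticks, so all its reactants are available in both executions. Emptying $X$ then consumes only agents in $X$, where the executions agree, and at most $\lambda^{62}$ live agents. So lowering the levels restores (I3).

It remains to check (I2). A state of $P\setminus X$ either has weight zero under $w$ or lies in an orbit. In the first case its successors under $\to$ have weight zero, since $w$ is zero on $A$. In the second case they lie in the same orbit or in $A$. In both cases they are in $P\setminus X$.
\end{proof}

\paragraph{Bounding the probability of failure.}
Repairs are short and infrequent, and there are few dead agents. This makes every kind of failure unlikely.

\begin{lemma}\label{lem:fail}
The probability of a failure is at most $10s/\lambda$.
\end{lemma}
\begin{proof}
We bound the probability that each kind of failure is the first to occur.

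\emph{Too many dead agents.} The vector $W$ is a sum of at most $s+1$ potentials, one from the set-up and one from each retirement. Each has value at most $\lambda^{69}$ when it is introduced. For a retirement this holds because $\supp w\subseteq Z$, so that $\langle w,c\rangle\le2\lambda H_0$. Each value is a nonnegative supermartingale from then on. Except with probability $(s+1)/\lambda$, none reaches $\lambda^{70}$. By (I1) there are then at most $(s+1)\lambda^{70}\le\lambda^{71}$ dead agents.

\emph{Two dead agents meet.} This has rate at most $2(\lambda^{71}+\lambda)^2/n$. Since $\tau\le n/\lambda^{199}$, its probability is at most $1/\lambda$.

\emph{A bench is touched.} An interaction that starts a repair is not a tick, and it has a reactant whose count is at most $H_0+1$. Such interactions have rate at most $4s(H_0+1+\lambda)\le\lambda^{64}$. So the expected number of repairs is at most $\lambda^{64}\tau$. By Lemmas~\ref{lem:setup} and~\ref{lem:repair}, the expected number of ticks spent on benches is at most $\lambda^{66}+2\lambda^{126}\tau\le3\lambda^{126}\tau$.

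A bench has at most $2\lambda^{71}$ agents, so natural interactions touch one of the two benches at rate at most $8\lambda^{71}$. This happens before the next tick with probability at most $8\lambda^{71}/\beta$. The total is at most $24\lambda^{197}\tau/\beta\le96/\lambda^2$.

\emph{A batch or a walk fails.} A batch fails with probability at most $n^{-8}$. A walk follows a shortest path to its target from wherever the token currently is. As for a fetch, it fails with probability at most $n^{-10}$. The expected number of batches and walks is at most $n^2$, so the total is at most $n^{-6}$.

\emph{Moving the difference fails.} Consider the gap between the two executions in the number of coin values $1-b$. After the first $|z|$ ticks it lies in $[0,\lambda]$. It then moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. It reaches $\lambda^2$ before $0$ with probability at most $1/\lambda$, and it reaches one of the two in at most $2\lambda^3$ expected moves. So it fails to reach $0$ within $\lambda^4$ moves with probability at most $3/\lambda$. Each state is eliminated at most once, so the total is at most $3s/\lambda$.

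\emph{Emptying $X$ fails.} Let $y=\sum_{q\in X}w_q\,c(q)$. Initially $y\le\lambda(2h_0+2L)\le\lambda^{29}$. The live partners have weight zero and $w\ge0$, so $y$ is an integer-valued supermartingale during this procedure. Its increments are at most $2\lambda$ in absolute value. For the analysis, stop when $y=0$ or $y\ge\lambda^{30}$. The latter has probability at most $1/\lambda$.

In each interaction, $(2\lambda^{30}-y)^2$ grows in expectation by at least the probability that $y$ changes. So the expected number of changes is at most $4\lambda^{60}$. The index $i$ decreases along an attempt. Hence an attempt has at most $s$ interactions, and with probability at least $2^{-s}$ it reaches a reaction with no product in $X$, which changes $y$. The expected number of interactions is thus at most $4s2^s\lambda^{60}\le\lambda^{61}$. By Markov's inequality the procedure fails with probability at most $2/\lambda$ in all, and it is run at most $s$ times.

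The sum of these bounds is at most $10s/\lambda$.
\end{proof}

We can now prove the lower bound. Call two inputs $x,x'$ \emph{adjacent} if $x'$ arises from $x$ by adding one agent or by changing the symbol of one agent. We allow \emph{helpers}, such as a leader. These are extra agents whose initial states are arbitrary but are the same for both inputs.

\begin{theorem}\label{thm:lower}
Consider a protocol with $s$ states. Let $0<p<1$, $\lambda=2^{12s}\lceil\log n\rceil$ and $t^*=(1-p)n^2/(p\lambda^{200})$, and assume $(1-p)n\ge\lambda^{200}$.
\begin{enumerate}
\item[(a)] For leader election on $n$ agents, there is an adversary under which the protocol has converged by step $t^*$ with probability at most $1/100$.
\item[(b)] Let $x,x'$ be adjacent inputs with $\varphi(x)\ne\varphi(x')$, such that every symbol whose count differs occurs at least $\lambda^{67}$ times in $x$. Let the population for $x'$ have $n$ agents, including any helpers. Then for one of the two inputs there is an adversary under which the protocol has converged by step $t^*$ with probability less than $0.51$.
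\end{enumerate}
In particular, (b) applies to majority and parity, even with an initial leader and exact knowledge of $n$.
\end{theorem}
\begin{proof}
Run the construction, with two equal initial configurations in case (a). In the absence of failure, each execution performs all its natural interactions and all but at most $s\lambda$ ticks. Up to time $\tau$, the number of natural interactions and ticks is Poisson with mean at least $(n/2+\beta)\tau\ge\lambda t^*/4$. By Chebyshev's inequality and Lemma~\ref{lem:fail}, with probability at least $0.99$ the construction stops without failure, and after more than $t^*$ steps of both executions. Consider the configurations $c$ and $c+u$ at that moment.

For (a), the initial state lies in $I$. So all agents are in $A=P$ after the set-up, because $I\subseteq A$ and live pairs have live products. They stay in $P$, by (I2) and because states are emptied before they leave $P$. By (I3), every present state of $c$ has count at least $2$. So the number of leaders is not $1$.

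For (b), we have $\|u\|_1\le\lambda<n-1$, so some state is present in both configurations. They cannot both be correct. Thus both executions have converged by step $t^*$ with probability at most $0.01$. One of them has therefore converged with probability at most $0.505$.

For majority and parity, split the input agents as evenly as possible with $x_1\le x_2$, and change one symbol from $2$ to $1$. Both populations then have exactly $n$ agents.
\end{proof}

\section{Phase clock implementation with $O(\log(n/p))$ states}\label{sec:clock}

The clock of \cite{SS21} stores two counters of logarithmic range in every agent. We store them in different agents, so that the numbers of states add. The adversary can then postpone the communication between the two counters, and we have to show that this does no harm.

\subsection{Our algorithm}

Take $D$ from Lemma~\ref{lem:span} for sufficiently large constants $\gamma$ and $B$. Let $S=\lceil\log D\rceil$, so that $S\le2\ell$. The agents compute these parameters from $N$ in place of $n$, which affects only constants.

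Each agent uses the coins of the first two interactions that it initiates to choose one of four roles: \emph{timer}, \emph{counter}, \emph{worker} or \emph{calendar}. The last two are used in Section~\ref{sec:upper}. A timer has a variable $\mathit{run}\in\{0,\dots,S\}$, a counter has a variable $\mathit{minute}$, and every agent has a variable $\mathit{hour}$. All start at $0$. The following rules read the states before the interaction.
\begin{enumerate}
\item When a timer with $\mathit{run}<S$ initiates an interaction, it increments $\mathit{run}$ on heads and resets it to $0$ on tails.
\item When a timer with $\mathit{run}=S$ initiates an interaction with a counter, it \emph{reports}: the counter increments its minute, and the timer resets $\mathit{run}$ to $0$.
\item When a counter initiates an interaction with a counter, it takes the larger of their minutes.
\item When any agent initiates an interaction with a counter, and its hour is less than $\lfloor\mathit{minute}/(10\ell)\rfloor$ for that counter, it increments its hour.
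\end{enumerate}
Minutes are stored modulo $40\ell$ and hours modulo $4$. Comparisons use the representative of the difference that is closest to zero.

\subsection{Analysis}

\begin{theorem}\label{thm:clock}
The clock uses $O(\ell)$ states. With high probability, all roles are chosen by step $D$, and each is held by at least $n/5$ agents. Moreover, during the first $(n/p)^3$ steps there are times $0=t_0<t_1<\cdots$ such that
\begin{enumerate}
\item[(a)] $9D<t_{i+1}-t_i=O(p^{-2}n\ell^4)$, and
\item[(b)] all agents are in hour $i$ from step $t_i+2D$ to step $t_{i+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first analyze the clock with unbounded minutes and hours. We assume the conclusions of Lemma~\ref{lem:span} at every starting step, which a union bound permits. We may regard every agent as having its own sequence of coins, used when it initiates. So the roles are independent and uniform, whatever the adversary does. The claim about roles follows from a Chernoff bound.

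A timer starts a \emph{game} when it initiates an interaction with $\mathit{run}=0$. It wins if it sees $S$ consecutive heads. Number the games in the order in which they start, and give each a fresh string of $S$ coins. Then the games are won independently with probability $2^{-S}$ each. A given block of $4D$ consecutive games has $\ell$ or more wins with probability at most $4^\ell/\ell!$. A given block of $\lceil\gamma\ell\rceil2^S$ consecutive games has no win with probability at most $e^{-\gamma\ell}$. With high probability, neither happens for any block that starts in the period considered.

A game is lost, or is won and reported, within $2D$ steps after its start or after step $D$, whichever is later. So the reports in any $D$ consecutive steps come from games that started in a window of $4D$ steps. At most one game starts per step. Hence the maximum minute $m(t)$ grows by at most $\ell$ in any $D$ consecutive steps.

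Let $t_i$ be the first step with $m(t_i)=10\ell i$. Then $t_{i+1}-t_i>9D$. For $t\ge D$, all counters have minute at least $m(t)$ by step $t+D$. Every agent initiates an interaction with a counter in the following $D$ steps. This gives (b), by induction on $i$.

Again let $t\ge D$. Any report after step $t+D$ leaves the maximum minute above $m(t)$. Every timer starts a game in every $3D$ steps. So a winning game starts after step $t+D$, and is reported, within $O(\ell2^SD/n)=O(p^{-2}n\ell^3)$ steps. An hour has $10\ell$ minutes, which gives (a).

Finally, any two minutes differ by at most $2\ell$, and the two numbers compared in rule~4 differ by at most $1$. So the clock that stores residues behaves in the same way.
\end{proof}

\section{Leader election and predicates}\label{sec:upper}

We run the level-based election of \cite{AAG18,SOI20}, which is also used in \cite{SS21}, but only workers store a level. Let $R=\Theta(\ell)$ with a sufficiently large constant.

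Every agent starts as a leader. A worker has a level in $\{1,\dots,R+1\}$, initially $1$. Agents in the other three roles have level $0$. When two agents that both have roles interact, the initiator applies the following rules.
\begin{enumerate}
\item If its level is smaller than the responder's, it becomes a follower. If it is a worker, it also copies the responder's level.
\item If the levels are equal and both agents are leaders, it becomes a follower.
\item If it is a worker, is still a leader, and is entering a new hour, it increments its level on heads, up to $R+1$.
\end{enumerate}

\begin{theorem}\label{thm:leader}
For every $p\in(0,1)$, this protocol has $O(\log(n/p))$ states and stabilizes to a unique leader with probability $1$ under every adversary. With high probability it does so within $O(p^{-2}n\log^5(n/p))$ steps.
\end{theorem}
\begin{proof}
Agents without a role are leaders. Among the agents with a role, some leader always has the maximum level. Only leaders raise this maximum, and followers never become leaders. So a leader always exists, and a unique leader is never lost. Any two agents interact infinitely often in both orders, so a unique leader remains with probability $1$. None of this depends on the clock being correct.

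Now assume the conclusions of Theorem~\ref{thm:clock} and Lemma~\ref{lem:span}. By step $t_1$ all leaders are workers. At each step $t_{i+1}$ all workers have the same level, because the maximum level has spread by epidemic during hour $i$. So two agents are both leaders at step $t_{R+1}$ only if they saw equal coins on entering each of the hours $1,\dots,R$. For a given pair this has probability at most $2^{-R}$. A union bound over the pairs completes the proof, since $t_{R+1}=O(p^{-2}n\ell^5)$.
\end{proof}

With a leader and a clock we can run a register machine in the manner of \cite{AAE08}.

\begin{theorem}\label{thm:pred}
For every $p\in(0,1)$, every Presburger predicate can be solved with high probability within $O(p^{-2}n\log^7(n/p))$ steps using $O(\log(n/p))$ states, without an initial leader.
\end{theorem}
\begin{proof}
Run the election above. In addition, every agent stores its input symbol, a program counter, and constantly many flags and bounded integer loads. Two agents in the same hour take the OR of their flags and balance each load. On entering a new hour, an agent instead applies a local update to this data.

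By Theorem~\ref{thm:clock} and Lemma~\ref{lem:span}, with high probability every hour has the following effect. Every agent leaves it with the OR of the flags with which the agents entered it. For each load, the sum over all agents is preserved, and the values with which the agents leave are within $2$ of each other. Thus all agents can follow one finite program that branches on the flags.

The calendars count hours up to $R$ and raise a flag in hour $R$. The program starts after that hour, when the leader is unique.

A register is represented by one load per agent, and its value is their sum. Addition, subtraction and doubling are local updates, each followed by an hour of balancing. A linear form in $x$ is loaded from the input symbols, and a constant is loaded by the leader. All values below are $O(n)$, so the loads are bounded by a constant $B$ that depends only on the predicate.

To test whether a register $v$ is nonnegative, set $y=2v+1$, which is nonzero. Balance $y$, and use two flags to learn whether positive and negative loads exist. If only one sign occurs, it is the sign of $y$. Otherwise all loads lie in $[-1,1]$, so $|y|\le n$. In that case double $y$ and repeat. The test ends within $O(\log n)$ hours.

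This decides linear inequalities. For a congruence modulo $b$ we may assume nonnegative coefficients, so that the linear form has a value $v\ge0$. While $v\ge b$, find the largest $b2^j\le v$ by repeated doubling and subtract it. Each subtraction at least halves $v$, so the remainder is found after $O(\log^2n)$ tests.

The program therefore ends after $O(\log^3n)$ hours. Each agent then fixes its output permanently, so later failures of the clock have no effect. The total time is $O(p^{-2}n\ell^7)$.
\end{proof}

Together with the lower bound, this determines the number of states.

\begin{theorem}\label{thm:threshold}
Fix $0<\varepsilon<1$. Let $N$ be large, let $\min\{p,1-p\}\ge N^{-1+\varepsilon}$, and consider protocols that must work for all population sizes in $[N/2,N]$.
\begin{enumerate}
\item[(a)] Consider leader election, or a Presburger predicate that is not a counting predicate. Then $O(\log N)$ states suffice to solve it within $O(p^{-2}N\log^7N)$ steps with high probability. Conversely, $\Omega(\log N)$ states are necessary to solve it within $p^{-2}N^{1+\varepsilon/2}$ steps with probability $2/3$.
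\item[(b)] For every counting predicate and every constant $\delta>0$, $O(1)$ states suffice to solve it within $O(p^{-1}N\log N)$ steps with probability $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from Theorems~\ref{thm:leader} and~\ref{thm:pred}. For the lower bound, suppose that $s\le10^{-4}\varepsilon\log N$. Then $\lambda^{200}\le N^{\varepsilon/3}$ for every $n\in[N/2,N]$. So \eqref{eq:assume} holds, and
\[
t^*=\frac{p(1-p)n^2}{p^2\lambda^{200}}\ge\frac{N^{1+2\varepsilon/3}}{8p^2}>p^{-2}N^{1+\varepsilon/2}.
\]
Theorem~\ref{thm:lower}(a) now covers leader election.

Let $\varphi$ be a Presburger predicate that is not a counting predicate. Then for some $i$, the set $\{x:\varphi(x)\ne\varphi(x+\mathbf 1_i)\}$ has points with arbitrarily large $i$-th coordinate. This set is Presburger-definable, and so it is a finite union of sets of the form $x_0+\N v_1+\dots+\N v_k$ with all vectors in $\N^d$ \cite{GS66}. Hence it contains a ray $x_0+\N v$ on which the $i$-th coordinate increases. For large $N$, the ray has a point $x$ with $N/2\le\|x\|_1<N$ and $x_i=\Omega(N)\ge\lambda^{67}$. Apply Theorem~\ref{thm:lower}(b) to $x$ and $x+\mathbf 1_i$.

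For (b), let $\varphi$ depend only on the values $\min\{x_i,k\}$. Every agent uses the coins of the first interactions that it initiates to draw one of $K$ labels, where $K\ge2dk^2/\delta$ is a constant power of two. The set of all (symbol, label) pairs that occur spreads by constantly many epidemics. Each agent evaluates $\varphi$ on the numbers of labels that it has seen with each symbol. For each $i$, fix $\min\{x_i,k\}$ agents with symbol $i$. Except with probability $dk^2/K\le\delta/2$, the labels within each of these groups are distinct. In that case all outputs are correct once the epidemics finish.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AAE17} D.~Alistarh, J.~Aspnes, D.~Eisenstat, R.~Gelashvili and R.~L.~Rivest. Time-space trade-offs in population protocols. SODA 2017.
\bibitem{AAG18} D.~Alistarh, J.~Aspnes and R.~Gelashvili. Space-optimal majority in population protocols. SODA 2018.
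\bibitem{AAD06} D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J.~Fischer and R.~Peralta. Computation in networks of passively mobile finite-state sensors. \emph{Distributed Computing} 18, 2006.
\bibitem{AAE08} D.~Angluin, J.~Aspnes and D.~Eisenstat. Fast computation by population protocols with a leader. \emph{Distributed Computing} 21, 2008.
\bibitem{AAER07} D.~Angluin, J.~Aspnes, D.~Eisenstat and E.~Ruppert. The computational power of population protocols. \emph{Distributed Computing} 20, 2007.
\bibitem{Asp25} J.~Aspnes. Stochastic well-structured transition systems. arXiv:2512.20939, 2025.
\bibitem{BDS17} A.~Belleville, D.~Doty and D.~Soloveichik. Hardness of computing and approximating predicates and functions with leaderless population protocols. ICALP 2017.
\bibitem{BFKK19} P.~Berenbrink, T.~Friedetzky, D.~Kaaser and P.~Kling. Tight \& simple load balancing. IPDPS 2019.
\bibitem{BGK20} P.~Berenbrink, G.~Giakkoupis and P.~Kling. Optimal time and space leader election in population protocols. STOC 2020.
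\bibitem{BGK25} C.~Busch, P.~Garncarek and D.~R.~Kowalski. Byzantine-tolerant phase clock. OPODIS 2025.
\bibitem{CCDS17} H.-L.~Chen, R.~Cummings, D.~Doty and D.~Soloveichik. Speed faults in computation by chemical reaction networks. \emph{Distributed Computing} 30, 2017.
\bibitem{CEH23} A.~Condon, Y.~Emek and N.~Harlev. On the runtime of chemical reaction networks beyond idealized conditions. DNA 29, 2023.
\bibitem{Dot14} D.~Doty. Timing in chemical reaction networks. SODA 2014.
\bibitem{DS18} D.~Doty and D.~Soloveichik. Stable leader election in population protocols requires linear time. \emph{Distributed Computing} 31, 2018.
\bibitem{GS18} L.~G\k{a}sieniec and G.~Stachowiak. Fast space optimal leader election in population protocols. SODA 2018.
\bibitem{GS66} S.~Ginsburg and E.~H.~Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific Journal of Mathematics} 16, 1966.
\bibitem{KU18} A.~Kosowski and P.~Uzna\'nski. Population protocols are fast. arXiv:1802.06872, 2018.
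\bibitem{SS21} G.~Schwartzman and Y.~Sudo. Smoothed analysis of population protocols. DISC 2021. arXiv:2105.12262.
\bibitem{Sol09} D.~Soloveichik. Robust stochastic chemical reaction networks and bounded tau-leaping. \emph{Journal of Computational Biology} 16, 2009.
\bibitem{SOI20} Y.~Sudo, F.~Ooshita, T.~Izumi, H.~Kakugawa and T.~Masuzawa. Time-optimal leader election in population protocols. \emph{IEEE Transactions on Parallel and Distributed Systems} 31, 2020.
\end{thebibliography}

\appendix
\section{Random initiator--responder order}

In the second model of \cite{SS21} there are no coins. The adversary names an unordered pair of agents, and the initiator is chosen from it at random. Theorem~\ref{thm:lower} holds in this model too.

Given a transition function $T:Q\times Q\to Q\times Q$, let $T'(q,q',0)=T(q,q')$, and let $T'(q,q',1)$ be $T(q',q)$ with its two components exchanged. This is a protocol with the same states whose coin decides which agent acts as the initiator. An adversary for $T'$ gives an adversary for $T$ that names the same two agents and produces executions with the same law. So the lower bound for $T'$ applies to $T$. Our upper bounds are stated only for the model with coins.

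\end{document}
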